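# Bandit Learning with a Black-Box Leader: The Optimal Regret Is $T^{3/5}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to turn a full-information learner for a policy class into a contextual bandit algorithm, when contexts and losses are arbitrary but fixed in advance. The learner may be any stable Follow-the-Perturbed-Leader or Follow-the-Regularized-Leader method, available only through samples of its predictions. The standard conversion explores uniformly and has regret of order $T^{2/3}$. We give a polynomial-time conversion with expected regret $\widetilde O(T^{3/5})$. We also prove that the exponent $3/5$ is optimal for reductions from such leaders, even with two actions and superpolynomially many exact queries.

**Keywords:** online learning, contextual bandits, follow the perturbed leader, importance weighting, oracle complexity

## 1. Introduction

Neu and Bartók (2016) showed that sample access to Follow-the-Perturbed-Leader (FPL) suffices for $\sqrt T$ regret under semi-bandit feedback. Their loss estimator, Geometric Resampling, works with any sampler. The other half of their analysis is specific to their perturbation. It bounds the instability of FPL by a second moment of the loss under the learner's own distribution, and this bound absorbs the variance of importance weighting.

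A general perturbed or regularized leader only promises that its predictions are Lipschitz in the losses. The usual remedy is uniform exploration, which raises the regret to $T^{2/3}$. This paper determines the best rate that the weaker promise supports.

### 1.1 Contextual Bandits and Leaders

There are $K\ge2$ actions, a finite but arbitrarily large context set $\mathcal X$, and a class $\Pi$ of at most $N$ policies $\pi:\mathcal X\to[K]$. The environment is *oblivious*: it fixes $x_t\in\mathcal X$ and $\ell_t\in[0,1]^K$ for $t=1,\dots,T$ before play. In round $t$ the learner sees $x_t$, chooses $A_t$, and observes only $\ell_t(A_t)$. Its expected regret is
$$\widehat R_T=\mathbb E\sum_{t=1}^T\ell_t(A_t)-\min_{\pi\in\Pi}\sum_{t=1}^T\ell_t(\pi(x_t)).$$

We identify policies with their indicator vectors in $\mathbb R^{\mathcal X\times[K]}$. For such vectors we write $\|u\|=\max_x\|u(x,\cdot)\|_1$.

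**Definition.** Let $L\ge1$. A map $U:\mathbb R^{\mathcal X\times[K]}\to\operatorname{conv}\Pi$ is an *$L$-leader* if it is the gradient of a concave function $F$ and, for all $w$,

1. $0\le F(w)-\min_{\pi\in\Pi}\langle w,\pi\rangle\le L$;
2. $\|U(w+y)(x,\cdot)-U(w)(x,\cdot)\|_1\le\|y\|_\infty$ whenever $y$ is supported on the single context $x$.

These conditions give full-information regret $\sqrt{2LT}$. There are two standard families of examples (Kalai and Vempala, 2005; Shalev-Shwartz, 2012; Abernethy et al., 2014).

- **Perturbed leaders.** Let $U(w)=\mathbb E\arg\min_\pi(\langle w,\pi\rangle-Z_\pi)$, where $(Z_\pi)$ has any joint law that makes the minimizer almost surely unique and satisfies condition 2. Condition 1 holds for $L\ge\mathbb E[\max_\pi Z_\pi-\min_\pi Z_\pi]$.
- **Regularized leaders.** Let $U(w)$ minimize $\langle w,u\rangle+\Psi(u)$ over $\operatorname{conv}\Pi$, where $0\le\Psi\le L$ is continuous and 1-strongly convex for $\|\cdot\|$.

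### 1.2 Related Work

Exp4 (Auer et al., 2002) has regret $O(\sqrt{KT\ln N})$ but enumerates $\Pi$. Combining FPL with forced exploration goes back to Awerbuch and Kleinberg (2004) and McMahan and Blum (2004). For an $L$-leader this gives $O(K^{2/3}L^{1/3}T^{2/3})$, the best general bound we know of. Buzaglo and Hazan (2026) use this conversion for contextual bandits. Syrgkanis et al. (2016) combine a contextual FPL with Geometric Resampling. They obtain $T^{3/4}$ when the contexts are known in advance and $T^{2/3}$ for classes with a small separator.

Faster efficient rates use more structure. Examples are i.i.d. data (Agarwal et al., 2014), realizable losses (Foster and Rakhlin, 2020), and i.i.d. contexts with a sampler (Banihashem and Hajiaghayi, 2026). For linear bandits, Wei (2026) obtains $\sqrt T$ regret with a dimension-dependent factor by adapting the perturbation to the data. We make no distributional assumption, do not modify the leader, and have no dependence on $|\mathcal X|$.

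Hazan and Koren (2016) showed that an offline optimization oracle alone does not permit efficient online learning. Our lower bound borrows their idea of hiding a good policy behind policies that are good only on the past.

### 1.3 Our Results

We prove two matching bounds:

- every $L$-leader yields a polynomial-time bandit algorithm with expected regret $\widetilde O(T^{3/5})$ (Theorem 1);
- every reduction with polynomial query cost has regret $\Omega(T^{3/5})$ on some instance where $L$ and $\ln N$ are polylogarithmic (Theorem 2).

| Method | Access to $\Pi$ | Rate in $T$ |
|---|---|---|
| Exp4 | enumeration | $T^{1/2}$ |
| Uniform exploration | samples from a leader | $T^{2/3}$ |
| **Theorem 1** | samples from a leader | $\widetilde O(T^{3/5})$ |
| **Theorem 2** | exact queries to a leader | $\Omega(T^{3/5})$ |

## 2. Random Amplification

We first describe the idea informally. Suppose that one action has a known loss, and that we want to play a second action with probabilities $p_t\le2^{-k}$. Toss one coin before the game, with heads probability $2^{-k}$. On tails, never play the second action. On heads, play it with probability $2^kp_t$, computing $p_t$ from the resulting observations. Against an oblivious environment, the expected loss is that of playing $p_t$. Yet $p_t$ is computed from $2^k$ times as much data.

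Small probabilities can therefore be tuned with good data, and large probabilities generate good data by themselves. The difficulty is a small probability that ought to become large. This must be detected on tails too, from sparse and noisy observations.

We collect these observations in blocks and update only between blocks. Over a block, the noise correlates little with every policy. An amplified learner working inside the block recovers what is lost by updating late. It faces the same difficulty at a smaller scale, so the construction is recursive.

Suppose each action is explored with probability $\gamma$, and observations are used immediately only when their sampling probability is at least $\rho$. With learning rate $\eta$, the main costs are $1/\eta$, $\gamma T$ and $\eta T/\rho$. The recursion permits $\rho\approx\sqrt\gamma$, and these costs then balance at $T^{3/5}$.

Cutting a hierarchy at a random depth is the debiasing device of Rhee and Glynn (2015). We also use optimistically biased estimates (Auer et al., 2002) and a surrogate-loss treatment of constraints (Cutkosky and Orabona, 2018).

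## 3. An Efficient Algorithm for Contextual Bandits

Let $T\ge2$ and $H=\lceil\log_2T\rceil$, and choose an integer $0\le m<H$. Set
$$\Lambda=\ln(2NT^4),\qquad\alpha=\frac1{18K^2H},\qquad\beta=\frac{\alpha^2}{64\Lambda},$$
$$\rho=\beta2^{-m},\qquad\gamma=\beta4^{-m},\qquad\eta=\rho\gamma.$$
For $0\le k\le m+1$, set
$$\delta_k=\alpha2^{-k},\qquad\lambda_k=\frac{32\Lambda\eta}{\delta_k^2}=\frac{\gamma\,4^k}{2^{m+1}},\qquad\frac1{\eta_k}=\frac{2(m+1-k)}{\eta}.$$
The probability caps are $c_0=1$ and $c_{k+1}=4\delta_k$.

An *evaluation* of $U(w)$ at $x$ returns a probability vector within $\ell_1$-distance $\eta$ of $U(w)(x,\cdot)$, using fresh randomness if any. Section 3.2 implements evaluations by sampling.

The algorithm has levels $0,\dots,m$. Level $k$ divides time into *blocks* and stores a center $w_k$ and two sums $Y_k,G_k$. Opening a block sets $Y_k=G_k=0$. Before play, draw a depth $\kappa\in\{0,\dots,m\}$ with $\mathbb P(\kappa\ge k)=2^{-k}$. Only levels $k\le\kappa$ are run.

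**Algorithm 1 (Amplified Leader).** In round $t$, observe $x_t$ and carry out the following steps, processing levels in increasing order.

1. **Update the blocks.** If $t=1$, every level opens a block with center $0$. Later, if level $k-1$ has just opened a block, level $k$ opens one with $w_k=w_{k-1}$.

   Otherwise level $k$ performs a test. It evaluates
   $$U(w_k),\qquad U(w_k+\eta_kY_k),\qquad U(w_k+\eta G_k)$$
   at $x_t$ and at all contexts of its current block. If at some such context the second or third differs from the first by more than $3\delta_k/4$ in $\ell_1$, it sets $w_k\leftarrow w_k+\eta_kY_k$ and opens a block.

2. **Assign the actions.** Let $v_k$ be an evaluation of $U(w_k+\eta G_k)$ at $x_t$. Let $a^*$ maximize $v_0$, and put $\mathcal A_0=[K]\setminus\{a^*\}$. Level $k<m$ *passes on* the actions
   $$\mathcal A_{k+1}=\{a\in\mathcal A_k:v_k(a)<\rho2^{-k}\}$$
   and *keeps* the rest of $\mathcal A_k$. Level $m$ keeps all of $\mathcal A_m$, so $\mathcal A_{m+1}=\emptyset$. For $a\in\mathcal A_k$, set
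   $$p_k(a)=\min\{v_k(a),c_k\}\,\mathbf 1\{a\text{ is kept}\},\qquad r_k(a)=2^k(p_k(a)+\gamma).$$

3. **Play.** Lay out consecutive disjoint intervals in $[0,1]$: first $S_*$ of length $1/(2K)$, then $S_{k,a}$ of length $r_k(a)$ for $a\in\mathcal A_k$, in increasing order of $k$. Draw $\omega_t$ uniformly from $[0,1]$. Play $a$ if $\omega_t\in S_{k,a}$ for some $k\le\kappa$. Otherwise play $a^*$.

4. **Estimate.** For $a\in\mathcal A_k$, set
   $$\hat d_k(a)=\frac{\mathbf 1\{\omega_t\in S_{k,a}\}}{r_k(a)}\ell_t(a)-2K\,\mathbf 1\{\omega_t\in S_*\}\,\ell_t(a^*),\qquad b_k(a)=\lambda_k\Big(\frac1{r_k(a)}+2K\Big),$$
   $$y_k(a)=\begin{cases}(\hat d_k(a)-b_k(a))_+&\text{if }v_k(a)>c_k,\\ \hat d_k(a)-b_k(a)&\text{otherwise,}\end{cases}\qquad g_k(a)=\begin{cases}y_k(a)&\text{if }a\text{ is kept},\\-2b_k(a)&\text{otherwise.}\end{cases}$$
   Regard $y_k,g_k$ as vectors supported on $\{x_t\}\times\mathcal A_k$. Add $y_k$ to $Y_k$ and $g_k$ to $G_k$.

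### 3.1 Performance Guarantees

**Theorem 1.** *For every $L$-leader and every oblivious environment, Algorithm 1 satisfies*
$$\widehat R_T\le(m+1)\Big(\frac{3L}{\eta}+10K\gamma T\Big).$$
*In particular, if $KT\beta^3\ge L$ and $m$ is the largest integer with $32^m\le KT\beta^3/L$, then*
$$\widehat R_T=O\Big((K\ln T)^{7/5}\,L^{2/5}\,\ln^{1/5}(NT)\;T^{3/5}\Big).$$

When $KT\beta^3<L$, the bound for uniform exploration is already at most of this order.

In the lower bound, the learner knows $T$, $L$ and $N$, and accesses $\Pi$ only through $U$. A query $w$ returns the whole vector $U(w)$ exactly. Its cost is one plus the number of contexts in the support of $w$. By condition 1, scaling up a query also solves the offline problem to any accuracy.

**Theorem 2.** *Let $Q\ge T\ge2^{10}$ be integers, and let $K=2$. There is a distribution over policy classes, $L$-leaders and oblivious environments, with $L,\ln N=O(\ln Q\,\ln^3T)$, on which every learner of total query cost at most $Q$ has expected regret at least $T^{3/5}/32-1$.*

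For $Q=\lceil T^{\ln T}\rceil$, the two theorems match up to logarithmic factors.

### 3.2 Running Time

Algorithm 1 makes at most $4HT^2$ evaluations, on vectors supported on observed contexts. An evaluation can be implemented by the empirical frequencies of $s$ actions sampled from $U(w)(x,\cdot)$. By Hoeffding's inequality and a union bound over subsets of $[K]$, the error exceeds $\eta$ with probability at most $2^Ke^{-s\eta^2/2}$.

With $s=O((K+\ln T)/\eta^2)$, all evaluations are accurate with probability at least $1-1/T$. Couple this run with one in which each inaccurate evaluation is replaced by the exact value. The expected regrets differ by at most one. The total work is polynomial in $K$, $T$ and $\ln N$.

## 4. Analysis

We analyze the run in which all levels are active, and Lemma 3 relates it to the actual run. We add a subscript $t$ when needed. Write $d_t(a)=\ell_t(a)-\ell_t(a_t^*)$, and let $\mathbb E_t$ condition on everything before the draw of $\omega_t$.

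### 4.1 Properties of the Sampling Scheme

The intervals in step 3 fit into $[0,1]$. Indeed, $v_0(a^*)\ge1/K$, so level $0$ uses length at most $1-1/K+K\gamma$. For $k\ge1$ we have $r_k(a)\le8\alpha+\rho\le9\alpha$. The total length is at most $1-1/(2K)+9HK\alpha=1$.

**Lemma 3.** *For every $\pi\in\Pi$, the actual run satisfies*
$$\mathbb E[\ell_t(A_t)]-\ell_t(\pi(x_t))\le\mathbb E\Big[\sum_{k=0}^m\sum_{a\in\mathcal A_k}p_k(a)d_t(a)-d_t(\pi(x_t))\Big]+(m+1)K\gamma.$$

*Proof.* Level $k$ uses nothing computed by later levels, and the sequence $(x_t,\ell_t)$ is fixed. Hence its trajectory is the same for all $\kappa\ge k$. Its interval $S_{k,a}$ is in use with probability $2^{-k}$, independently of that trajectory. Relative to playing $a^*$, this interval contributes expected loss $2^{-k}r_k(a)d_t(a)=(p_k(a)+\gamma)d_t(a)$. Sum over $k$ and $a$. ∎

This is the only use of obliviousness.

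Since $r_k(a)\ge2^k\gamma$ and $2K\le1/\rho\le1/(2^k\gamma)$, the estimates satisfy
$$\mathbb E_t\hat d_k(a)=d_t(a),\qquad\lambda_k\mathbb E_t\hat d_k(a)^2\le b_k(a),\qquad\lambda_k|\hat d_k(a)|\le b_k(a)\le2^{k-m}\le1.\tag{1}$$
Define the running cost of level $k$ by
$$\chi_{k,t}=2\sum_{a\in\mathcal A_{k+1}}b_k(a)v_k(a)+\eta\big(\|g_k\|_\infty^2+1\big).$$

**Lemma 4.** *For all $k$ and $t$, we have $\mathbb E_t\chi_{k,t}+\sum_{a\in\mathcal A_k}b_k(a)p_k(a)\le9K\gamma$.*

*Proof.* A passed action has $b_k(a)v_k(a)\le2^{k-m}\rho2^{-k}=\gamma$. These actions contribute at most $2K\gamma$.

A kept action has $r_k(a)\ge\rho$, including at level $m$, where $2^m\gamma=\rho$. Hence $\mathbb E_t\hat d_k(a)^2\le2/\rho$. Also $\|g_k\|_\infty^2\le4+2\sum_{a\text{ kept}}\hat d_k(a)^2$. The second term of $\chi_{k,t}$ thus has mean at most $\eta(5+4K/\rho)\le5K\gamma$.

Finally, $p_k\le2^{-k}r_k$ and $\sum_ar_k(a)\le1$ give $\sum_ab_k(a)p_k(a)\le3K\lambda_k2^{-k}\le\frac32K\gamma$. ∎

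**Lemma 5.** *With probability at least $1-1/T$, for all levels $k$, time intervals $I$ and $u\in\operatorname{conv}\Pi$,*
$$\sum_{t\in I}\sum_{a\in\mathcal A_{k,t}}(\hat d_{k,t}-d_t-b_{k,t})(a)\,u(x_t,a)\le\Lambda/\lambda_k,\tag{2}$$
$$\sum_{t\in I}\sum_{a\in\mathcal A_{k+1,t}}(d_t-\hat d_{k,t}-b_{k,t})(a)\,u(x_t,a)\le\Lambda/\lambda_k.\tag{3}$$

*Proof.* By (1) and the inequality $e^z\le1+z+z^2$ for $|z|\le1$,
$$\mathbb E_t\exp\big(\lambda_k(\pm(\hat d_k-d_t)(a)-b_k(a))\big)\le1.$$
For a policy $u=\pi$, each round contributes at most one term, selected before $\omega_t$ is drawn. By Markov's inequality, each of (2) and (3) fails with probability at most $e^{-\Lambda}$. There are at most $2NT^3$ such events. Both inequalities extend to $\operatorname{conv}\Pi$ by linearity. ∎

### 4.2 General Tools for Analyzing Leaders

For $u\in\operatorname{conv}\Pi$, define
$$D(u,w)=\sup_{w'}\{F(w')-\langle w',u\rangle\}-F(w)+\langle w,u\rangle\ge0.$$
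Concavity gives $D(U(w),w)=0$, and condition 1 gives $D(u,0)\le L$. The next lemma collects standard facts about mirror descent.

**Lemma 6.** *For all $w,y$ and $u\in\operatorname{conv}\Pi$, with $u^+=U(w+y)$,*
$$\langle y,u^+-u\rangle=D(u,w)-D(u,w+y)-D(u^+,w),\tag{4}$$
$$D(u,w)\ge\tfrac12\|u-U(w)\|^2.\tag{5}$$
*If $y$ is supported on one context, then $\|u^+-U(w)\|\le\|y\|_\infty$ and*
$$\langle y,U(w)-u\rangle\le D(u,w)-D(u,w+y)+\tfrac12\|y\|_\infty^2.\tag{6}$$

*Proof.* We have $D(u,w)-D(u,w+y)=F(w+y)-F(w)-\langle y,u\rangle$. Subtracting the same identity at $u^+$ gives (4).

For $y$ supported on one context, integrating condition 2 gives $F(w+y)-F(w)\ge\langle y,U(w)\rangle-\frac12\|y\|_\infty^2$. This proves (6). Dropping $D(u,w+y)$ from (6) and optimizing over such $y$ proves (5).

Finally, (4) at $u=U(w)$ and (5) give
$$\|u^+-U(w)\|^2\le\langle y,U(w)-u^+\rangle\le\|y\|_\infty\|u^+-U(w)\|.\qquad∎$$

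A *run* of level $k\ge1$ is a block of level $k-1$. Level $0$ has the single run $\{1,\dots,T\}$. For a block $B$ of level $k$, with center $w_B$ and final sums $Y_B,G_B$, put
$$u_B=U(w_B+\eta_kY_B),\qquad\sigma_B=D(u_B,w_B)+D(u_B,w_B+\eta G_B).$$

**Lemma 7.** *For every block $B$ of level $k$:*

*(a) $u_B(x_s,a)\le c_{k+1}$ for all $s\in B$ and $a\in\mathcal A_{k+1,s}$.*

*(b) If $B$ is not the last block of its run, then $\sigma_B/\eta\ge2\Lambda/\lambda_k$.*

*Proof.* Evaluations have error $\eta\le\delta_k/8$. So when a test fails to close a block, the exact differences tested are at most $\delta_k$. In the first round of a block they are zero.

For (a), let $t$ be the last round of $B$. The bound from round $s$ gives
$$U(w_B)(x_s,a)\le v_{k,s}(a)+\eta+\delta_k\le2\delta_k.$$
The bound from round $t$ then gives $U(w_B+\eta_k(Y_B-y_{k,t}))(x_s,a)\le3\delta_k$. By Lemma 6 and (1), the last increment changes this by at most $\eta_k\|y_{k,t}\|_\infty\le2\eta/\lambda_k\le\delta_k$.

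For (b), the block was closed by its own test. So $u_B$ or $U(w_B+\eta G_B)$ is at distance at least $\delta_k/2$ from $U(w_B)$. In both cases,
$$\|u_B-U(w_B)\|+\|u_B-U(w_B+\eta G_B)\|\ge\delta_k/2.$$
Now (5) gives $\sigma_B\ge\delta_k^2/16=2\Lambda\eta/\lambda_k$. ∎

Part (a) makes $u_B$ a valid comparator for the next level. Part (b) shows that each completed block pays for its own estimation error, so we never need to count blocks.

### 4.3 Proof of Theorem 1

Let
$$P_{k,t}=\sum_{j=k}^m\sum_{a\in\mathcal A_{j,t}}(\hat d_{j,t}-b_{j,t})(a)\,p_{j,t}(a)$$
be the estimated loss of levels $k,\dots,m$.

**Lemma 8.** *Assume the event of Lemma 5. Let $I$ be a run of level $k$ with initial center $w$. Suppose $u\in\operatorname{conv}\Pi$ satisfies $u(x_t,a)\le c_k$ for all $t\in I$ and $a\in\mathcal A_{k,t}$. Then*
$$\sum_{t\in I}\Big(P_{k,t}-\sum_{a\in\mathcal A_{k,t}}d_t(a)u(x_t,a)\Big)\le\frac{D(u,w)}{\eta_k}+\frac{4\Lambda}{\lambda_k}+\sum_{t\in I}\sum_{j=k}^m\chi_{j,t}.$$

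*Proof.* We use downward induction. For $k=m+1$ the left side is zero. Fix $k\le m$, and drop the index $k$ from $y,g,v,p,b,\hat d$. Put
$$J_t=\sum_{a\text{ kept}}y_t(a)v_t(a)+P_{k+1,t}.$$

For a kept action,
$$(\hat d_t-b_t)(a)\,\big(p_t(a)-u(x_t,a)\big)\le y_t(a)\,\big(v_t(a)-u(x_t,a)\big).$$
This is an equality if $v_t(a)\le c_k$. Otherwise it follows from $u(x_t,a)\le c_k=p_t(a)<v_t(a)$. Together with (2), it bounds the left side of the lemma by
$$\sum_{t\in I}\big(J_t-\langle y_t,u\rangle\big)+\Lambda/\lambda_k.\tag{7}$$

Fix a block $B\subseteq I$ of level $k$. Summing (6) and allowing for the evaluation error gives
$$\sum_{t\in B}\sum_ag_t(a)\big(v_t(a)-u_B(x_t,a)\big)\le\frac{D(u_B,w_B)-D(u_B,w_B+\eta G_B)}{\eta}+\eta\sum_{t\in B}(\|g_t\|_\infty^2+1).$$
The block is a run of level $k+1$ with initial center $w_B$. By Lemma 7(a), the induction hypothesis applies to $u_B$. Since $\lambda_{k+1}=4\lambda_k$, it gives
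$$\sum_{t\in B}\Big(P_{k+1,t}-\sum_{a\in\mathcal A_{k+1,t}}d_t(a)u_B(x_t,a)\Big)\le\frac{D(u_B,w_B)}{\eta_{k+1}}+\frac{\Lambda}{\lambda_k}+\sum_{t\in B}\sum_{j>k}\chi_{j,t}.$$
On passed actions $y_t=\hat d_t-b_t$, so (3) reads
$$\sum_{t\in B}\sum_{a\in\mathcal A_{k+1,t}}(d_t-y_t-2b_t)(a)\,u_B(x_t,a)\le\frac\Lambda{\lambda_k}.$$
Finally, (4) gives
$$\langle Y_B,u_B-u\rangle=\frac{D(u,w_B)-D(u,w_B+\eta_kY_B)-D(u_B,w_B)}{\eta_k}.$$

Add these four relations. The terms $2b_t(a)u_B(x_t,a)$ cancel, because $g_t=-2b_t$ on passed actions. The terms $2b_t(a)v_t(a)$ move to the right side and complete $\chi_{k,t}$. Using $1/\eta_k=1/\eta_{k+1}+2/\eta$, we obtain
$$\sum_{t\in B}\big(J_t-\langle y_t,u\rangle\big)\le\frac{D(u,w_B)-D(u,w_B+\eta_kY_B)}{\eta_k}+\sum_{t\in B}\sum_{j\ge k}\chi_{j,t}+\Big(\frac{2\Lambda}{\lambda_k}-\frac{\sigma_B}\eta\Big).$$

Now sum over the blocks of $I$. The first term telescopes. By Lemma 7(b), the last bracket is nonpositive except in the final block, where it is at most $2\Lambda/\lambda_k$. Substituting in (7) completes the induction. ∎

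Fix $\pi\in\Pi$ and let
$$X=\sum_{t=1}^T\Big(P_{0,t}-d_t(\pi(x_t))-\sum_{k=0}^m\chi_{k,t}\Big).$$
By Lemma 8, $X\le2(m+1)L/\eta+\alpha^2/(8\eta)$ with probability at least $1-1/T$. Also $P_{0,t}\le1$ always, since $\omega_t$ lies in at most one interval and $p_k\le r_k$. Thus $X\le2T$ always, and $\mathbb EX\le3(m+1)L/\eta$.

By Lemmas 3 and 4 and the unbiasedness in (1), the expected regret against $\pi$ is at most $\mathbb EX+10(m+1)K\gamma T$. This proves the first bound.

For the stated $m$, both $L/\eta$ and $K\gamma T/4$ are at most $(KT)^{3/5}L^{2/5}\beta^{-1/5}$. The second bound follows from $1/\beta=O(K^4H^2\Lambda)$. ∎

## 5. A Matching Lower Bound

This section proves Theorem 2, with notation independent of Sections 3 and 4. The good rounds form a sparse hidden set, and the comparator uses a small random part of it. The leader reveals the good rounds of a time window only after the learner has spent as much on exploration as they are worth.

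### 5.1 The Construction

Let $1/\theta$ be the largest power of two that is at most $T^{1/5}$, so $\theta\le1/4$. By giving zero losses to any extra rounds, we may assume $T=\theta^{-5}$. It suffices to prove regret at least $\theta^{-3}/4-1$. Split time into $M=\theta^{-2}=2^n$ *windows* $W_1,\dots,W_M$ of length $\theta^{-3}$.

**Environment.** Draw independent bits $h_t\sim\mathrm{Ber}(\theta)$. The *safe* action always has loss $1/4$. The *risky* action has loss $0$ if $h_t=1$, and an independent $\mathrm{Ber}(1/2)$ loss otherwise. We call a play of the risky action a *pull*.

The context $x_t$ consists of $t$ and an independent uniform name from $[Q^4]$. All policies play safe outside $\{x_1,\dots,x_T\}$. We therefore identify a policy with the vector in $\{0,1\}^T$ that marks its pulls.

**Policies.** Arrange the windows as the leaves of a complete binary tree, and identify each node $I$ with its set of rounds. Put $S=Q^7$. Independently draw the following families of *patterns*.

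- For a node $I$ of depth $j$, the family $\mathcal F_I$ has $S^j$ patterns $h\circ R$, where $\circ$ is the coordinatewise product. Each *mask* $R$ has independent $\mathrm{Ber}(\theta)$ entries on $I$ and is zero elsewhere.
- For each window, $\mathcal G_i$ has $S^{2n+2}$ patterns with independent $\mathrm{Ber}(\theta^2)$ entries on $W_i$ and zeros elsewhere.

There are at most $e^\Gamma$ patterns, where $\Gamma=(2n+3)\ln S$. Let $\mathcal D_i$ be the partition of $W_1\cup\dots\cup W_{i-1}$ into maximal nodes, and put $\mathcal G_{M+1}=\{0\}$. Define
$$\Pi_i=\bigcup_{j\le i}\Big\{f+\sum_{I\in\mathcal D_j}f_I:\ f\in\mathcal G_j,\ f_I\in\mathcal F_I\Big\},\qquad\Pi=\Pi_{M+1}.$$
Each policy is a sum of at most $n+1$ patterns, so we may take $\ln N=O(n\Gamma)$.

The single pattern at the root is a policy $\pi^*$. Its expected total loss is
$$T/4-\theta^2T/4=T/4-\theta^{-3}/4.\tag{8}$$

**Leader.** Write $\bar h_j=(h-\theta\mathbf 1)\circ\mathbf 1_{W_j}$. A *representation* $\xi$ consists of a weight $q_f\ge0$ for each pattern and a triple $(z_j,s_j,\mu_j)\in\mathbb R^{W_j}\times\mathbb R_+\times\mathbb R$ for each window. It represents the vector
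$$A\xi=\sum_fq_ff+\sum_j\big(z_j+s_j\bar h_j+\mu_j\mathbf 1_{W_j}\big).$$
Its cost is
$$\Omega(\xi)=\frac\Gamma2\|q\|_{1+1/\Gamma}^2+300(n+1)\Gamma\|q\|_1+\frac12\sum_j\varrho_j^2,$$
where $\varrho_j\ge0$ is given by
$$\varrho_j^2=\big(\|z_j\|_2+4\sqrt\Gamma s_j\big)^2+\|z_j\|_2^2+s_j^2+\mu_j^2.$$
Set $\Psi(p)=42\min\{\Omega(\xi):A\xi=p\}$.

Every $p\in\operatorname{conv}\Pi_i$ has a representation that uses only the patterns defining $\Pi_i$, with $\|q\|_1\le n+1$. Its cost is at most
$$\Omega_0=\tfrac{601}2(n+1)^2\Gamma.$$

For $1<r\le2$, the function $\|\cdot\|_r^2/(2(r-1))$ is 1-strongly convex for $\|\cdot\|_r$ (see Shalev-Shwartz, 2012). Hence $\Omega$ is 1-strongly convex for the norm given by
$$|\xi|^2=\|q\|_{1+1/\Gamma}^2+\sum_j(\|z_j\|_2^2+s_j^2+\mu_j^2).$$
Hölder's inequality gives $\|q\|_1\le e\|q\|_{1+1/\Gamma}$, so $4\|A\xi\|_\infty^2\le4(e^2+3)|\xi|^2\le42|\xi|^2$. With two actions, the distance of Section 1.1 is $2\|p-p'\|_\infty$. Thus $\Psi$ is 1-strongly convex for it. Its regularized leader $U$ is an $L$-leader with $L=42\Omega_0=O(\ln Q\,\ln^3T)$.

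For a query $w$, put $g_t=(w(x_t,\text{safe})-w(x_t,\text{risky}))/42$. The answer is $A\xi$, where $\xi$ solves
$$\text{maximize }\ \langle g,A\xi\rangle-\Omega(\xi)\quad\text{subject to }A\xi\in\operatorname{conv}\Pi.\tag{9}$$

### 5.2 A Restricted Oracle

A window becomes *revealed* when it ends, or as soon as the learner has made $2\theta^{-2}$ pulls in it. Let $W_i$ be the first unrevealed window. The *visible data* are:

- the bits $h$ before $W_i$;
- the masks of nodes that end before $W_i$;
- all families $\mathcal G_j$;
- the names of contexts up to the end of $W_i$.

The *restricted oracle* solves (9) with the following changes. It discards all coordinates and variables after $W_i$, replaces $\Pi$ by $\Pi_i$, fixes $s_i=0$, and fixes $q_f=0$ for every pattern whose mask is not visible. Its answer depends only on the query and the visible data. Once all windows are revealed, it is the true oracle.

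**Lemma 9.** *With the restricted oracle, every learner has expected total loss at least $T/4$.*

*Proof.* We compare with always playing safe. Fix a window, and let $a$ be the probability that the learner makes at least $2\theta^{-2}$ pulls in it. Until the window is revealed, each pull has expected excess loss $(1-\theta)/2-1/4\ge1/8$. These pulls cost at least $a\theta^{-2}/4$ in expectation.

Afterwards, the learner can gain in expectation only on rounds with $h_t=1$, and only $1/4$ on each. The remaining bits are independent of the history that led to the revelation. So the expected gain is at most $a\cdot\theta\cdot\theta^{-3}/4$, which does not exceed the cost. ∎

We next give conditions under which the two oracles agree. Let $\xi$ be the restricted solution and $p=A\xi$. The least cost of a restricted representation is a finite convex function on $\mathbb R^{W_1\cup\dots\cup W_i}$. By optimality it has a subgradient $\zeta$ at $p$ such that, with $\nu=g-\zeta$,

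- $\xi$ maximizes $\langle\zeta,A\xi'\rangle-\Omega(\xi')$ over all restricted representations $\xi'$;
- $p$ maximizes $\langle\nu,\cdot\rangle$ over $\operatorname{conv}\Pi_i$.

Choose $\zeta$ of least Euclidean norm, and extend $\zeta$ and $\nu$ by zero. Both depend only on the query and the visible data. Write $\zeta_j$ for the restriction of $\zeta$ to $W_j$.

**Lemma 10.** *The true oracle also returns $p$ if the query contains no $x_t$ after $W_i$ and the following conditions hold.*

*(a) $\langle\zeta,\bar h_i\rangle\le2\sqrt\Gamma\|\zeta_i\|_2$.*

*(b) $\langle\zeta,f-\theta h\circ\mathbf 1_I\rangle\le2\sqrt\Gamma\|\zeta\|_2$ for every node $I$ and every $f\in\mathcal F_I$ whose mask is not visible.*

*(c) For every node $I\supseteq W_i$ and every $f\in\mathcal F_I$,*
$$\langle\nu,f\circ\mathbf 1_{W_i}\rangle\le\max_{f'\in\mathcal G_i}\langle\nu,f'\rangle,$$
*and, for each $J\in\mathcal D_i$ contained in $I$,*
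$$\langle\nu,f\circ\mathbf 1_J\rangle\le\max_{f'\in\mathcal F_J}\langle\nu,f'\rangle.$$

*Proof.* Since $g=\zeta+\nu$ on all coordinates, it suffices to extend the two maximization properties to the unrestricted problem.

Take $\pi\in\Pi\setminus\Pi_i$. It uses a pattern from a node $I\supseteq W_i$. Its nodes before $I$ belong to $\mathcal D_i$, and the other nodes of $\mathcal D_i$ partition the part of $I$ before $W_i$. Keep the patterns before $I$, and replace the rest by the maximizers in (c). Since $\nu$ vanishes after $W_i$, this gives a policy in $\Pi_i$ whose inner product with $\nu$ is at least that of $\pi$. So $p$ maximizes $\langle\nu,\cdot\rangle$ over $\operatorname{conv}\Pi$.

The maximization of $\langle\zeta,A\xi'\rangle-\Omega(\xi')$ separates over the windows and $q$. For $j>i$, we have $\zeta_j=0$, so the zero triple is optimal. For $j=i$, restricted optimality gives $\zeta_i=2z_i$. If $z_i=0$, the zero triple is again optimal. Otherwise the derivative of the cost in $s_i$ is $4\sqrt\Gamma\|z_i\|_2=2\sqrt\Gamma\|\zeta_i\|_2$. By (a), $s_i=0$ remains optimal.

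Thus every window satisfies the unrestricted optimality conditions. These give
$$\|\zeta_j\|_2\le2\varrho_j,\qquad\langle\zeta,\mathbf 1_{W_j}\rangle=\mu_j,\qquad\langle\zeta,\bar h_j\rangle\le(4\sqrt\Gamma+1)\varrho_j.$$
In particular, $\langle\zeta,h\circ\mathbf 1_{W_j}\rangle\le6\sqrt\Gamma\varrho_j$. Also $\sum_j\varrho_j^2\le2\Omega_0$, because $\xi$ is the cheapest restricted representation of $p$.

Now use (b), Cauchy–Schwarz and $\theta\sqrt M=1$. Every pattern with an invisible mask satisfies
$$\langle\zeta,f\rangle\le6\theta\sqrt{2\Gamma M\Omega_0}+4\sqrt{2\Gamma\Omega_0}=10\sqrt{601}\,(n+1)\Gamma<300(n+1)\Gamma.$$
Patterns of $\mathcal G_j$ with $j>i$ have $\langle\zeta,f\rangle=0$. So no omitted pattern recovers its linear cost, and giving it positive weight cannot help. ∎

### 5.3 Proof of Theorem 2

Run the learner with the restricted oracle. We bound the probability that some query violates a condition of Lemma 10.

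At a query, condition on the learner's coins, its observations and the visible data. This fixes $\zeta$ and $\nu$. The invisible masks, the invisible names, and the bits $h_t$ from $W_i$ onward are conditionally independent. They have their prior laws, except at the fewer than $2\theta^{-2}$ rounds of $W_i$ that were pulled. There the mean of $h_t$ is $0$ or $2\theta/(1+\theta)$, and hence within $\theta$ of its prior mean.

**Names.** Each submitted context equals an $x_t$ after $W_i$ with probability at most $Q^{-4}$. Over the whole run, this contributes at most $Q^{-3}$.

**Conditions (a) and (b).** The conditional mean in (a) is at most $\sqrt2\|\zeta_i\|_2$. By Hoeffding's inequality, (a) fails with probability at most $e^{-2\Gamma}$. Conditioning also on $h$, each inequality in (b) fails with probability at most $e^{-8\Gamma}$. Together, (a) and (b) fail with probability at most $2/S$.

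**Condition (c).** Apply Lemma 11 of the appendix to the masks of each node and to each $\mathcal G_i$. Its conclusion holds for all these families except with probability $3Me^{-T^2}$. For the visible families, whether it holds is determined by the conditioning. Suppose it does.

A node $J\in\mathcal D_i$ of depth $j$ has $S^j$ masks, while its strict ancestors have at most $2S^{j-1}$ in total. Apply Lemma 11 with the vector $\nu\circ h$ restricted to $J$, which is fixed by the conditioning. The inequalities for $J$ fail with probability at most $4T^2/S$. There are at most $n$ such nodes.

On $W_i$, let $P$ be the conditional law of an invisible pattern, and let $P_0$ be the product law $\mathrm{Ber}(\theta^2)$. Their means differ on at most $2\theta^{-2}$ coordinates, each by at most $\theta^2$. Therefore
$$\mathbb E_{P_0}\big[(dP/dP_0)^2\big]\le(1+2\theta^2)^{2/\theta^2}\le e^4.$$
By Cauchy–Schwarz, $P(E)\le e^2\sqrt{P_0(E)}$ for every event $E$. At most $2S^n$ patterns belong to nodes containing $W_i$. So the inequalities for $W_i$ fail with probability at most
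$$2S^n\,e^2\sqrt{2T^2/S^{2n+2}}\le21T/S.$$

**Conclusion.** Each query contributes at most $(4nT^2+21T+2)/S\le T^3/S\le Q^{-4}$. The total failure probability is at most $2Q^{-3}+3Me^{-T^2}\le1/T$.

Outside this event, Lemma 10 shows that the runs with the two oracles coincide. By Lemma 9, the expected loss with the true leader is at least $T/4-1$. Subtracting (8) gives expected regret at least $\theta^{-3}/4-1$. ∎

## 6. Conclusions and Open Problems

Against oblivious environments, the best regret obtainable efficiently from an arbitrary stable leader is $T^{3/5}$, up to logarithmic factors. Uniform exploration is therefore suboptimal. Conversely, an efficient $\sqrt T$ bound must use more than the defining properties of a leader, such as the second-moment inequality of Neu and Bartók (2016).

The upper bound holds in expectation, and its proof needs obliviousness. We have not optimized its dependence on $K$, $L$ and $\ln N$. Two questions remain. First, the hard instance is a regularized leader, so a better reduction specific to perturbed leaders is not excluded. Second, the algorithm relies on predictions being the gradient of a function of the cumulative losses. We do not know whether $T^{3/5}$ is attainable from every proper full-information learner.

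## Appendix A. A Technical Tool

The following is a finite form of the $\varepsilon$-net theorem of Haussler and Welzl (1987).

**Lemma 11.** *Let $P$ be a distribution on $\{0,1\}^d$ with $2\le d\le T$, and let $R_1,\dots,R_s$ be independent draws from $P$. With probability at least $1-e^{-T^2}$, every $\nu\in\mathbb R^d$ satisfies*
$$P\Big\{R:\langle\nu,R\rangle>\max_j\langle\nu,R_j\rangle\Big\}\le\frac{2T^2}s.$$

*Proof.* Halfspaces cut out at most $2^{d^2}$ subsets of $\{0,1\}^d$ (Muroga, 1971). A set of measure above $2T^2/s$ misses all the draws with probability at most $e^{-2T^2}$. The set in the statement is cut out by a halfspace and misses all the draws, so a union bound proves the claim. ∎
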